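# Minimax Rates for Zeroth-Order Equilibrium Seeking in Strongly Monotone Generalized Games with Correlated Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast the variational equilibrium of a smooth, strongly monotone game with known affine coupling constraints can be learned from cost values whose noise is correlated in time. Let $n$ be the total number of decision variables, and let $\Lambda$ be the $\lceil n/2\rceil$-th smallest eigenvalue of the $T\times T$ covariance matrix of an additive stationary noise. For every noise spectrum with infinite support, the worst-case mean squared error after $T$ plays is at least of order $n\min\{1,\sqrt{\Lambda/T}\}$. This order is attained when the spectrum is known and the bound decays regularly at a polynomial rate. Our main result is a semi-decentralized algorithm that is not told the spectrum and attains the bound for every spectrum, up to a polylogarithmic factor in $T$ and a polynomially small remainder. It requires only second moments and no mixing, and all its plays are feasible. It follows that the familiar rate $T^{-1/2}$ is a barrier exactly when the spectral density is essentially bounded away from zero. Zeros of order $\beta$ give the minimax rate $n^{1+\beta/2}T^{-(1+\beta)/2}$ for $T\ge n^2$. Under additional uniform bounds, the guarantee of the algorithm extends to strategy-dependent noise, with an extra term of order $1/T$ up to logarithms.**

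***Index Terms*—Stochastic generalized Nash equilibrium, zeroth-order algorithm, correlated noise, minimax rate, Toeplitz eigenvalues, adaptation.**

## I. Introduction

Generalized Nash equilibrium problems describe selfish players who share limited resources [1], [2]. Often a player does not know its expected cost and sees only a noisy value after each play. Zou and Lygeros [3], building on [4], gave a semi-decentralized zeroth-order algorithm for such games and proved its convergence under strong monotonicity. Their gradient estimate compares averaged costs at two points, which are subject to different stochastic effects. They list the quantities that influence the rate without determining it, and they ask for a better way of handling the stochastic effects.

Several rates are now available. For strongly monotone games without coupling constraints, the mean squared error after $T$ plays has been reduced from $T^{-1/3}$ [5] to $T^{-1/2}$ [6], [7]. With affine coupling constraints observed only through their values, [8] obtains nearly $T^{-1/4}$ with one-point feedback and nearly $T^{-1/2}$ with two-point feedback, and asks for lower bounds. For independent noise, $T^{-1/2}$ is optimal already in optimization [9], [10].

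The theory of the noise itself concentrates on two extremes. If every evaluation has fresh noise, the barrier $T^{-1/2}$ applies. If two evaluations share the same random outcome, the rates of gradient methods can be recovered [11], [12]. The disturbances named in [3], weather and delivery losses, typically fit neither description. Dependence in time has mainly been treated as something to withstand. Random probing preserves the classical rates under almost arbitrary noise [13], [14], and long-range dependent noise has been analyzed for gradient play [15]. To our knowledge, the best rate for a given correlation structure has not been determined, even for a single decision maker.

Here we determine it, up to logarithmic factors and a polynomially small remainder, for smooth, strongly monotone games with known constraints and additive noise. The answer is governed by one eigenvalue of the noise covariance matrix. Its index grows with the number of decision variables, because the players must share the frequencies at which the noise is weak. The lower bound holds for every spectrum with infinite support, and for centralized procedures that know the law of the noise. The upper bound is achieved by players who do not know the spectrum and never exchange cost values. With a known spectrum and a regularly decaying rate, the logarithms and the remainder disappear.

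Several ingredients come from earlier work. Sinusoidal probing is standard in extremum seeking for games [16]. Placing the input where the noise is weak is a principle of experiment design [17], and filters with one prescribed frequency response go back to [18]. Our frequency selection uses the randomized halving argument [19] with randomly timed observations [20]. The lower bound combines localized perturbations, as in [9], [10], with the integration by parts behind the van Trees inequality [21]. The new steps are to link the small eigenvalues both to the information available to adaptive players and to the number of usable frequencies, and to find those frequencies without any mixing assumption.

Section II formulates the game and the noise model. Section III presents the algorithm and the main results. Section IV applies them to a Cournot model, and Section V concludes. The proofs are in the Appendix.

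## II. Formulation of Game Model

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $\iota=\sqrt{-1}$. Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$. The transfer function of a finitely supported sequence $(c_t)$ is $\sum_tc_te^{\iota t\omega}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the parameters $\tau,L,R$ introduced below.

### A. Stochastic Generalized Game

There are $N$ players. Player $i$ chooses $\boldsymbol u_i$ in a compact convex set $\mathcal U_i\subset\mathbb R^d$ and has expected cost $f_i(\boldsymbol u)$. Put $n=Nd$. The index $i$ always denotes a player, and $j,l\in\{1,\dots,n\}$ denote coordinates. The feasible set is
$$\mathcal Q=\{\boldsymbol u\in\mathcal U_1\times\dots\times\mathcal U_N: A\boldsymbol u\le\boldsymbol b\}.$$
The pseudo-gradient $M$ has coordinates $M_j=\partial_jf_i$, where $i$ is the player who controls coordinate $j$.

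**Assumption 1.** *The set $\mathcal Q$ is known, contains a known cube $\boldsymbol u^\circ+[-1,1]^n$, and has diameter at most $R\sqrt n$.*

This is a quantitative Slater condition. The size of the cube only fixes the units.

**Assumption 2.** *On $\mathcal Q$, the map $M$ is $\tau$-strongly monotone and $L$-Lipschitz, and each full gradient $\nabla f_i$ is $L$-Lipschitz. The bounds are chosen with $L\ge2\tau>0$.*

The condition on the full gradients is not imposed in [3]. We use it because all players will experiment simultaneously.

The variational inequality $\mathrm{VI}(\mathcal Q,M)$ has a unique solution $\boldsymbol u^*$ [2, Theorem 2.3.3]. This is the variational stochastic generalized Nash equilibrium sought in [3]. Set
$$h=\tau/L^2,\qquad \chi_0=\sqrt{1-\tau^2/L^2},\qquad \chi=(1+\chi_0)/2.$$
The map $I-hM$ is $\chi_0$-Lipschitz on $\mathcal Q$, and $\boldsymbol u^*=\Pi_{\mathcal Q}(\boldsymbol u^*-hM(\boldsymbol u^*))$. Hence, for $\boldsymbol u\in\mathcal Q$ and any $\boldsymbol g$,
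$$\|\Pi_{\mathcal Q}(\boldsymbol u-h\boldsymbol g)-\boldsymbol u^*\|\le\chi_0\|\boldsymbol u-\boldsymbol u^*\|+h\|\boldsymbol g-M(\boldsymbol u)\|.\tag{1}$$

### B. Correlated Stochastic Effects

At time $t$ one profile $\boldsymbol x_t\in\mathcal Q$ is played, and player $i$ observes
$$Y_{i,t}=F_{i,t}(\boldsymbol x_t),\qquad F_{i,t}=f_i+e_{i,t}.$$
The random functions $e_{i,t}$ are exogenous: the whole family is independent of the random numbers used by the algorithm. The noise is *additive* if $e_{i,t}(\boldsymbol u)=\xi_{i,t}$ does not depend on $\boldsymbol u$, as in the simulations of [3].

**Assumption 3.** *There is a finite even measure $\mu$ on the circle such that, for every $i$ and every finitely supported complex sequence $(c_t)$,*
$$\mathbb E\sup_{\boldsymbol u\in\mathcal Q}\Big|\sum_tc_te_{i,t}(\boldsymbol u)\Big|^2\le\int\Big|\sum_tc_te^{\iota t\omega}\Big|^2d\mu(\omega).\tag{2}$$

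Every centered, weakly stationary additive noise satisfies (2) with its spectral measure. Long memory, periodic components and arbitrary dependence between players are allowed. The total mass $D_1$ of $\mu$ bounds the variance. We write $d\mu=S(\omega)\,d\omega/2\pi+d\mu_{\rm sing}$ and call $S$ the spectral density.

**Assumption 4.** *Each $\nabla F_{i,t}$ is $L$-Lipschitz on $\mathcal Q$. There is $s\ge0$ such that, for every $i$ and every real sequence $(c_t)$ supported on $\ell$ consecutive times,*
$$\sum_{l=1}^n\mathbb E\sup_{\boldsymbol u\in\mathcal Q,\ \omega}\Big|\sum_tc_te^{\iota t\omega}\partial_le_{i,t}(\boldsymbol u)\Big|^2\le s^2\log(2\ell)\sum_tc_t^2.$$

For additive noise, Assumption 4 follows from Assumption 2, with $s=0$.

Let $\Sigma_T$ be the $T\times T$ Toeplitz matrix with entries $\int e^{\iota(t-t')\omega}d\mu$, and put $n_0=\lceil n/2\rceil$. For real $t\ge n_0$, let $\Lambda(t)$ be the $n_0$-th smallest eigenvalue of $\Sigma_{\lfloor t\rfloor}$, and define
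$$\rho(t)=\min\big\{1,\sqrt{\Lambda(t)/t}\big\}.\tag{3}$$
For $0\le t<n_0$, set $\Lambda(t)=\infty$ and $\rho(t)=1$. Both functions are nonincreasing, by eigenvalue interlacing.

**Definition 1** (Minimax error)**.** *For given $\mathcal Q$ and $\mu$, let*
$$\mathcal E(T)=\inf\ \sup\ \mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2.$$
*The supremum is over games satisfying Assumption 2 and additive noises satisfying Assumption 3. The infimum is over randomized procedures that know $\mu$, choose $T$ plays adaptively, see the observations of all players, and return $\hat{\boldsymbol u}$.*

## III. Semi-decentralized Zeroth-order Algorithm

### A. Background: The limit imposed by the noise

We first state the benchmark against which algorithms will be measured.

**Theorem III.1.** *Under Assumptions 1–3, if $\mu$ has infinite support, then for every $T$,*
$$\mathcal E(T)\ge\frac{n\rho(T)}{36(\pi^2+\tau^2)}.$$
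*This holds already for a stationary Gaussian noise common to all players. If the players instead have independent stationary Gaussian noises with spectral measure $\mu$, the worst-case error is still at least $c\,n\rho(T)/\log(2n)$.*

*Proof.* See Appendix A. □

### B. Primal updates: Probing at quiet frequencies

Fix an odd integer $P$ and an integer $q\ge1$. Put $\omega_r=2\pi r/P$ and $\mathcal R=\{1,\dots,(P-1)/2\}$. A *block* consists of $qP$ consecutive plays, with time counted from zero within the block.

Let $(w_t)$ be the $q$-fold convolution of the uniform distribution on $\{0,\dots,P-1\}$. Its transfer function $W$ satisfies
$$|W(\omega)|=\Big|\frac{\sin(P\omega/2)}{P\sin(\omega/2)}\Big|^q\le2^{-q}\qquad\text{for }2\pi/P\le|\omega|\le\pi.\tag{4}$$
Also $|W|\le1$ and $\sum_tw_t^2\le1/P$. Since $W$ vanishes at the nonzero grid frequencies, the sequences $e^{\iota\omega_rt}$, $r=0,\dots,P-1$, are orthonormal for the weights $w_t$. For a sequence $y$ on a block, write
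$$\hat y(r)=\sum_tw_ty_te^{-\iota\omega_rt}.$$

Given $\boldsymbol u\in\mathcal Q$ and $\sigma\in(0,1]$, let $\bar{\boldsymbol u}=(1-\sigma)\boldsymbol u+\sigma\boldsymbol u^\circ$. By convexity, $\bar{\boldsymbol u}+\sigma[-1,1]^n\subset\mathcal Q$.

In a *probing block*, coordinate $j$ has a frequency index $r_j\in\mathcal R$ and a phase $\phi_j$. The phases are independent, uniform, and independent of the indices. The players play
$$\boldsymbol x_t=\bar{\boldsymbol u}+\sigma\boldsymbol z_t,\qquad z_{j,t}=\cos(\omega_{r_j}t+\phi_j),\tag{5}$$
and the owner $i$ of coordinate $j$ computes
$$g_j=\frac2\sigma\sum_tw_tY_{i,t}z_{j,t}=\frac2\sigma\operatorname{Re}\big(e^{-\iota\phi_j}\hat Y_i(r_j)\big).\tag{6}$$

Let $\boldsymbol z$ denote a vector of cosines of $n$ independent uniform angles. Each $\boldsymbol z_t$ has this law, whatever the frequencies. For a given block and noise realization, define
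$$\alpha_i(r)=\mathbb E_{\boldsymbol z}\sum_tw_te^{-\iota\omega_rt}e_{i,t}(\bar{\boldsymbol u}+\sigma\boldsymbol z),\qquad
\Gamma_i^2=\sum_l\sup_{\boldsymbol x\in\mathcal Q,\ \omega}\Big|\sum_tw_te^{\iota t\omega}\partial_le_{i,t}(\boldsymbol x)\Big|^2.$$

**Lemma III.1.** *Let Assumptions 1, 2 and 4 hold, and fix $\boldsymbol u$, $\sigma$ and the noise realization. Suppose that, given the other indices, each $r_j$ takes no value with probability above $1/n$. There is a vector $\boldsymbol m$, depending only on the game, $\boldsymbol u$ and $\sigma$, with*
$$\|\boldsymbol m-M(\boldsymbol u)\|\le L(R+1)\sigma\sqrt n,$$
*and there are random variables $Z_j\ge0$ with $\mathbb EZ_j^2\le(4L\sigma+2\Gamma_i)^2$, such that*
$$|g_j-m_j|\le\frac2\sigma|\alpha_i(r_j)|+Z_j$$
*whenever no other coordinate uses the index $r_j$.*

*Proof.* See Appendix B. □

The bound on $Z_j$ has no factor $n$, although all $n$ coordinates move at once. The next lemma converts small eigenvalues into a supply of frequencies at which the noise is weak.

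**Lemma III.2.** *Let $t_0\ge n_0$ be an integer.*

*(a) If $P\ge520t_0$, then at least $32n$ indices $r\in\mathcal R$ satisfy*
$$\int|W(\omega-\omega_r)|^2d\mu\le\frac{8\Lambda(t_0)}P+4^{-q}D_1.$$

*(b) If $P=20t_0+1$, then at least $2n$ indices $r\in\mathcal R$ admit a sequence $(c^r_t)_{0\le t<21t_0}$ such that $\sum_tc^r_ty_t=\hat y(r)$ for every $P$-periodic $y$, and*
$$\int\Big|\sum_tc_t^re^{\iota t\omega}\Big|^2d\mu\le\frac{2\Lambda(t_0)}P.$$

*Proof.* See Appendix C. □

### C. Dual updates: The coordinator

Given an estimate $\boldsymbol g$, the new profile is $\Pi_{\mathcal Q}(\boldsymbol u-h\boldsymbol g)$. By duality, its $i$-th block is
$$\Pi_{\mathcal U_i}(\boldsymbol u_i-h\boldsymbol g_i-A_i^\top\boldsymbol\lambda),$$
where $A_i$ is the $i$-th block of $A$ and $\boldsymbol\lambda\ge0$ is an optimal multiplier. The coordinator finds $\boldsymbol\lambda$ by dual ascent, which uses only the aggregate constraint value of the proposed strategies. This step needs no cost observations. We treat it as exact and count only plays.

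If $\mu$ is known, the coordinator can assign the frequencies of Lemma III.2(b) to the players. This gives the following result.

**Theorem III.2.** *Under Assumptions 1–3, for every $a>0$ there is $C_a$, depending only on $a,\tau,L,R$, such that*
$$\mathcal E(T)\le C_a\,n\sup_{0<t\le T}(t/T)^a\rho(t).$$
*In particular, suppose that $\mu$ has infinite support and that $\rho$ decays regularly, meaning $\rho(t)\le C'(T/t)^a\rho(T)$ for all $t\le T$. Then $\mathcal E(T)$ is of order $n\rho(T)$, with constants depending also on $a$ and $C'$.*

*Proof.* See Appendix D. □

### D. ZO Algorithm for an Unknown Spectrum

When $\mu$ is unknown, two difficulties arise. First, without mixing, the past of the noise need not reveal its spectrum. The players therefore *listen* in randomly chosen blocks and discard the frequencies at which they observe strong noise. Only a limited amount of discarding is possible, and this forces most probing blocks to succeed.

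Second, the right probing radius is unknown. We decrease it geometrically and bound each step by a multiple of it. Once the radius is too small for the noise, the remaining steps are too short to undo the progress. To enforce the bound, each player reports the length of its proposed step to the coordinator.

Put $C_1=15+(17+R)L$ and $C_2=\max\{R,\ hC_1/(\chi-\chi_0)\}$.

---

**Algorithm 1** Listening Zeroth-Order Algorithm

**Require:** A horizon $T$ and an integer $q\ge\max\{2,\log_2T\}$.

Set $K=\lceil q/\log_2(1/\chi)\rceil$, $B=256q^2$ and $\boldsymbol u^0=\boldsymbol u^\circ$. Let $P$ be the largest odd integer not exceeding $T/(KBq)$. If $P<520n$, return $\boldsymbol u^\circ$.

**for** $k=0,\dots,K-1$ **do**

1. Set $\sigma=\sigma_k=\chi^k$ and $\bar{\boldsymbol u}=(1-\sigma)\boldsymbol u^k+\sigma\boldsymbol u^\circ$. Each player resets its records to $H_i(r)=0$, $r\in\mathcal R$.
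2. Repeat for $B$ blocks:
   - Player $i$ takes the least $\theta_i\in\{\sigma^2,2\sigma^2,4\sigma^2,\dots\}$ for which $V_i=\{r:H_i(r)\le\theta_i\}$ has at least $16n$ elements.
   - The coordinator announces the toss of a fair coin.
   - *Heads (listen).* The players draw a fresh $\boldsymbol z$ and play $\bar{\boldsymbol u}+\sigma\boldsymbol z$ throughout the block. Then $H_i(r)\leftarrow\max\{H_i(r),|\hat Y_i(r)|\}$ for all $r$.
   - *Tails (probe).* For each of its coordinates, player $i$ independently draws $r_j$ uniformly from $V_i$, and a fresh phase. The players play (5) and compute (6).
3. Let $g^k_j$ be a median of the values (6), or zero if there was no probing block. Compute $\tilde{\boldsymbol u}=\Pi_{\mathcal Q}(\boldsymbol u^k-h\boldsymbol g^k)$.
4. Obtain $\boldsymbol u^{k+1}$ by moving from $\boldsymbol u^k$ toward $\tilde{\boldsymbol u}$ by the distance $\min\{\|\tilde{\boldsymbol u}-\boldsymbol u^k\|,\ 2C_2\sigma\sqrt n\}$.

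**end for**

**return** $\hat{\boldsymbol u}=\boldsymbol u^K$.

---

**Theorem III.3.** *Under Assumptions 1–4, Algorithm 1 makes at most $T$ plays, all in $\mathcal Q$, and*
$$\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2\le Cn\Big[\rho\Big(\frac T{Cq^6}\Big)+\frac{s^2q^8}T+(1+\sqrt{D_1})\,q\,2^{-q}\Big].\tag{7}$$
*The algorithm uses none of $\mu$, $D_1$ and $s$.*

*Proof.* See Appendix E. □

**Corollary III.1.** *Let Assumptions 1–3 hold, let the noise be additive, and let $\mu$ have infinite support. Then Algorithm 1 satisfies*
$$\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2\le C\,\mathcal E\big(\lfloor T/(Cq^6)\rfloor\big)+Cn(1+\sqrt{D_1})\,q\,2^{-q}.$$

*Proof.* Apply Theorem III.1 to (7) with $s=0$. □

With $q=\lceil a\log_2T\rceil$, for any $a\ge1$, the remainder is of order $T^{-a}\log T$. Up to that remainder and a constant factor in the error, knowing the spectrum and pooling all observations therefore saves at most a polylogarithmic factor in the number of plays.

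**Corollary III.2.** *Let Assumptions 1–3 hold.*

*(a) Let $S_*=\operatorname{ess\,inf}S$. For fixed $n$,*
$$c\,n\sqrt{S_*}\le\liminf_{T\to\infty}\sqrt T\,\mathcal E(T)\le\limsup_{T\to\infty}\sqrt T\,\mathcal E(T)\le C\,n\sqrt{S_*}.$$
*In particular, $\mathcal E(T)=o(T^{-1/2})$ if and only if $S_*=0$.*

*(b) Suppose that $\mu$ has no singular part and that $S$ lies between two positive multiples of $\operatorname{dist}(\cdot,\Omega)^\beta$, where $\Omega$ is finite and nonempty and $\beta\ge0$. Then, for $T\ge n^2$,*
$$\mathcal E(T)\asymp n^{1+\beta/2}\,T^{-(1+\beta)/2},$$
*with constants depending only on $\tau,L,R$ and $S$.*

*Proof.* See Appendix F. □

These results also explain the role of the averaging process in [3]. When the observations are consecutive, the difference of two long averages is a filter concentrated near frequency zero. It suits noise that is weak at low frequencies, whereas persistent noise is usually strongest there.

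## IV. Application Scenarios

Consider the Cournot model of [3], in which $N$ factories produce $d$ goods with costs
$$f_i(\boldsymbol u)=\|\boldsymbol u_i\|^2-2\Big(\boldsymbol p_0-\frac1N\sum_{i'}\boldsymbol u_{i'}\Big)^\top\boldsymbol u_i,$$
subject to $\boldsymbol u_i\in[0,10]^d$ and $\sum_i\boldsymbol u_i\le\boldsymbol b$. If every entry of $\boldsymbol b$ is at least $2N$, Assumptions 1 and 2 hold with $\boldsymbol u^\circ=\boldsymbol 1$, $R=10$, $\tau=2$ and $L=6$, for all $N$ and $d$. The five cases below are consequences of the theorems; we report no simulations. In each, $(\varepsilon_t)$ is independent, centered and of unit variance.

*Case 1: Independent disturbances.* For $\xi_t=\varepsilon_t$, Corollary III.2(b) with $\beta=0$ gives the classical order $n/\sqrt T$.

*Case 2: Persistent weather.* For a first-order autoregression with variance $D_1$ and correlation $\gamma\in[0,1)$, we have $S_*=D_1(1-\gamma)/(1+\gamma)$. At fixed variance, persistence thus lowers the asymptotic error by a factor of order $\sqrt{1-\gamma}$. Adding independent seasonal components only adds atoms to $\mu$ and leaves $S_*$ unchanged.

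*Case 3: Disturbances that span two periods.* A loss that is made up in the next period gives $\xi_t=\varepsilon_t-\varepsilon_{t-1}$. A loss that lasts two periods gives $\xi_t=\varepsilon_t+\varepsilon_{t-1}$. The densities have a double zero at $0$ and at $\pi$, respectively. In both cases $\mathcal E(T)\asymp n^2T^{-3/2}$ for $T\ge n^2$. For fixed $n$, Algorithm 1 with $q=\lceil2\log_2T\rceil$ attains this rate up to logarithms, without being told which case holds.

*Case 4: Random prices.* Add $\boldsymbol\varepsilon_t+\boldsymbol\varepsilon_{t-1}$ to $\boldsymbol p_0$, with independent standard Gaussian vectors $\boldsymbol\varepsilon_t$. The noise now depends on the strategies. Assumption 3 holds with a density proportional to $1+\cos\omega$. Assumption 4 follows from the Gaussian maximal inequality, since a trigonometric polynomial of degree $\ell$ is controlled by its values at $O(\ell)$ points. For fixed $n$, (7) gives the error $1/T$ up to logarithms. This is the usual rate of stochastic gradient play, although no two plays share the same random outcome.

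*Case 5: Scalability.* For $T\ge n^2$, the optimal error per coordinate in Case 1 does not grow with the number of factories. In Case 3 it grows linearly. Only a narrow band of frequencies is quiet, and a larger population must use noisier ones. By Theorem III.1, no amount of coordination removes this effect in the worst case over games.

## V. Conclusions and Future Work

For smooth, strongly monotone generalized games with additive stationary noise, the difficulty of learning from cost values is described by one small eigenvalue of the noise covariance. Players can nearly attain this limit without knowing the spectrum, by listening at random times and probing where the noise has been weak.

Three questions remain. We have not optimized the dependence on $L/\tau$ or the powers of the logarithm, and we do not know whether adaptation must cost a logarithm. We have not proved a matching lower bound for the term in (7) that comes from strategy-dependent noise. Finally, when $\Lambda$ decays faster than every power, our bounds do not identify the exact rate.

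## Appendix

### A. Proof of Theorem III.1

*The games.* Translate so that $\boldsymbol u^\circ=0$. Infinite support makes $\Sigma_T$ positive definite, so $\sigma=\sqrt{\rho(T)}$ lies in $(0,1]$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,(2-|x|)_+\}$. Then $|\psi|\le3/2$ and $\psi'$ is 1-Lipschitz. For $\boldsymbol\eta\in[-1,1]^n$, give every player the cost
$$\frac{3\tau}4\|\boldsymbol u\|^2+\frac{\tau\sigma^2}2\sum_l\eta_l\psi(u_l/\sigma).\tag{8}$$
This function is $\tau$-strongly convex with $2\tau$-Lipschitz gradient, so Assumption 2 holds. The equilibrium is $\boldsymbol u^*=-\sigma\boldsymbol\eta/3$. Put $\hat{\boldsymbol\eta}=-3\hat{\boldsymbol u}/\sigma$.

Give all players the same Gaussian noise $\boldsymbol\xi\sim\mathcal N(0,\Sigma_T)$. Draw the $\eta_l$ independently with density $e^{-V(x)}=\cos^2(\pi x/2)$. Then $V''(x)=(\pi^2/2)\sec^2(\pi x/2)$ and $\mathbb EV''(\eta_l)=\pi^2$. It suffices to bound the average error of a deterministic procedure.

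*The posterior.* After subtracting the known quadratic term, the observations are $\boldsymbol y=G\boldsymbol\eta+\boldsymbol\xi$, where $|G_{tl}|\le\tau\sigma^2$. Row $t$ of $G$ is a function of $y_1,\dots,y_{t-1}$. For fixed $\boldsymbol\eta$, the map $\boldsymbol y\mapsto\boldsymbol y-G(\boldsymbol y)\boldsymbol\eta$ shifts each coordinate by a function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure. Hence the posterior density is
$$p(\boldsymbol\eta\mid\boldsymbol y)\propto\exp\Big(-\sum_lV(\eta_l)-\tfrac12(\boldsymbol y-G\boldsymbol\eta)^\top\Sigma_T^{-1}(\boldsymbol y-G\boldsymbol\eta)\Big).$$
Let $\boldsymbol\zeta=\nabla_{\boldsymbol\eta}\log p$. Both $p$ and $\nabla p$ vanish on the boundary of the cube, so integration by parts gives
$$\mathbb E[(\boldsymbol\eta-\hat{\boldsymbol\eta})\boldsymbol\zeta^\top\mid\boldsymbol y]=-I,\qquad
\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top\mid\boldsymbol y]=G^\top\Sigma_T^{-1}G+\mathbb E[\operatorname{diag}V''(\eta_l)\mid\boldsymbol y].\tag{9}$$

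*Removing the quiet directions.* Suppose $T\ge n_0$. Let $J=J(\boldsymbol y)$ be the orthogonal projector onto the vectors $\boldsymbol v$ for which $G\boldsymbol v$ is orthogonal to the $n_0-1$ lowest eigenvectors of $\Sigma_T$. If $T<n_0$, let $J$ project onto $\ker G$ instead. In both cases,
$$\operatorname{tr}J\ge n-n_0+1\ge\frac n2,\qquad
\operatorname{tr}(JG^\top\Sigma_T^{-1}GJ)\le\frac{nT\tau^2\sigma^4}{\Lambda(T)}\le n\tau^2.\tag{10}$$
Since $J$ depends only on $\boldsymbol y$, (9), (10) and the Cauchy–Schwarz inequality yield
$$\frac{n^2}4\le\big(\mathbb E\langle\boldsymbol\eta-\hat{\boldsymbol\eta},J\boldsymbol\zeta\rangle\big)^2\le\mathbb E\|\boldsymbol\eta-\hat{\boldsymbol\eta}\|^2\cdot n(\tau^2+\pi^2).$$
The first claim follows because $\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2=\sigma^2\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|^2/9$.

*Independent noises.* Give player $i$ the cost (8) with its own vector $\boldsymbol\eta^i$. Assumption 2 still holds, and $u_j^*=-\sigma\eta_j^{i(j)}/3$, where $i(j)$ owns coordinate $j$.

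Draw all $Nn$ entries independently with density proportional to $\cos^{2\nu}(\pi x/2)$, where $\nu=\lceil\log(2n)\rceil$. Now $V''(x)=(\nu\pi^2/2)\sec^2(\pi x/2)$, and
$$\mathbb E\sec^{2\nu}(\pi\eta_l^i/2)=4^\nu\Big/\binom{2\nu}{\nu}\le2\nu+1.$$
Consequently,
$$\mathbb E\max_{i,l}V''(\eta_l^i)\le\frac{\nu\pi^2}2\big(n^2(2\nu+1)\big)^{1/\nu}\le C\nu.$$

The posterior factorizes over the players. Each factor has a score $\boldsymbol\zeta^i$ satisfying (9), with the same $G$. Let $\zeta'_j=(J\boldsymbol\zeta^{i(j)})_j$. Since $\sum_lJ_{lj}^2\le1$,
$$\mathbb E\sum_j(\eta_j^{i(j)}-\hat\eta_j)\zeta_j'=-\mathbb E\operatorname{tr}J,\qquad \mathbb E\|\boldsymbol\zeta'\|^2\le n(\tau^2+C\nu).$$
The Cauchy–Schwarz inequality gives the second claim. □

### B. Proof of Lemma III.1

Write $z_l=\cos\vartheta_l$ with uniform angles $\vartheta_l$. For Lipschitz $\varphi$, integration by parts and the Poincaré inequality on the torus give
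$$\mathbb E[z_l\varphi]=\mathbb E[(1-z_l^2)\partial_l\varphi],\qquad
\operatorname{Var}\varphi\le\sum_l\mathbb E[(1-z_l^2)(\partial_l\varphi)^2].\tag{11}$$
Let $\mathbb E_l$ denote expectation with the probability weight $2(1-z_l^2)$. Define $m_j=\mathbb E_jM_j(\bar{\boldsymbol u}+\sigma\boldsymbol z)$. By Jensen's inequality,
$$\|\boldsymbol m-M(\bar{\boldsymbol u})\|^2\le2\,\mathbb E\|M(\bar{\boldsymbol u}+\sigma\boldsymbol z)-M(\bar{\boldsymbol u})\|^2\le L^2\sigma^2n.$$
Together with $\|\bar{\boldsymbol u}-\boldsymbol u\|\le\sigma R\sqrt n$, this proves the bound on $\boldsymbol m$.

Fix a coordinate $j$ of player $i$. Below, the costs and their derivatives are evaluated at $\bar{\boldsymbol u}+\sigma\boldsymbol z$. By (11), orthogonal projection onto the affine functions of $\boldsymbol z$ gives
$$F_{i,t}=\mathbb E_{\boldsymbol z}F_{i,t}+\sigma\sum_l\big(\mathbb E_l\partial_lf_i+\mathbb E_l\partial_le_{i,t}\big)z_l+\Delta_t(\boldsymbol z).$$
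We insert this in (6) and treat four terms in turn.

*The mean.* Since $\sum_tw_tz_{j,t}=0$, the term $\mathbb E_{\boldsymbol z}F_{i,t}$ contributes at most $2|\alpha_i(r_j)|/\sigma$ in absolute value.

*The expected slopes.* We have $\sum_tw_tz_{j,t}^2=1/2$, and $\sum_tw_tz_{j,t}z_{l,t}=0$ if $r_l\ne r_j$. If no other coordinate uses $r_j$, the expected slopes contribute exactly $m_j$.

*The noisy slopes.* These contribute $2\sum_lN_l$, where $N_l=\sum_tw_t(\mathbb E_l\partial_le_{i,t})z_{l,t}z_{j,t}$. A product of two cosines is an average of two cosines, so $\sum_lN_l^2\le\Gamma_i^2$. For $l\ne j$, shifting $\phi_l$ by $\pi$ changes the sign of $N_l$ and of no other term. The $N_l$ are therefore orthogonal, and the contribution has root mean square at most $2\Gamma_i$.

*The remainder.* The projection is at least as accurate as the affine function with slope $\sigma\mathbb E\nabla F_{i,t}$. Hence, by (11),
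$$\mathbb E\Delta_t^2\le\sigma^2\,\mathbb E\|\nabla F_{i,t}-\mathbb E\nabla F_{i,t}\|^2\le L^2\sigma^4n.$$
Split $\Delta_t=\Delta_t^-+\Delta_t^+$, where $\Delta_t^-$ is the average of $\Delta_t$ over $z_j$.

The sequence $\Delta_t^-(\boldsymbol z_t)$ does not involve $(r_j,\phi_j)$. Condition on the other indices and phases. The hypothesis on $r_j$ and Bessel's inequality then give
$$\mathbb E\Big(\sum_tw_t\Delta_t^-(\boldsymbol z_t)z_{j,t}\Big)^2\le\frac1n\sum_tw_t\,\mathbb E(\Delta_t^-)^2\le L^2\sigma^4.$$

For $\Delta_t^+$, apply (11) in the coordinate $j$ alone:
$$\mathbb E(\Delta_t^+)^2\le\sigma^2\,\mathbb E\big[(1-z_j^2)(\partial_jF_{i,t}-\mathbb E_j\partial_jF_{i,t})^2\big]\le\sigma^2\operatorname{Var}(\partial_jF_{i,t})\le L^2\sigma^4.$$
The second inequality holds because the weighted mean minimizes the weighted square. The third is (11) for the $L\sigma$-Lipschitz function $\boldsymbol z\mapsto\partial_jF_{i,t}$. By Jensen's inequality, $\sum_tw_t\Delta_t^+(\boldsymbol z_t)z_{j,t}$ also has second moment at most $L^2\sigma^4$.

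The remainder thus contributes at most $4L\sigma$ in root mean square. Take $Z_j$ to be the absolute value of the sum of the last two contributions. □

### C. Proof of Lemma III.2

Let $\Phi_1,\dots,\Phi_{n_0}$ be the transfer functions of real orthonormal eigenvectors for the $n_0$ smallest eigenvalues of $\Sigma_{t_0}$. Put $\kappa=\sum_l|\Phi_l|^2$ and $\Lambda=\Lambda(t_0)$. Then $\kappa$ is an even trigonometric polynomial of degree below $t_0$, and
$$0\le\kappa\le t_0,\qquad\int\kappa\,\frac{d\omega}{2\pi}=n_0,\qquad\int\kappa\,d\mu\le n_0\Lambda.\tag{12}$$
Sums over $r$ in this proof run over all residues modulo $P$.

(a) Let $I_r$ be the open arc of radius $2\pi/P$ about $\omega_r$, and let $\kappa_r=\inf_{I_r}\kappa$. These arcs cover every point at most twice, and almost every point exactly twice.

The number $\kappa_r$ is at least the average of $\kappa$ over $I_r$ minus $\int_{I_r}|\kappa'|$. Bernstein's inequality in $L^1$ [22, Ch. X] states that $\int|\kappa'|\le t_0\int|\kappa|$. Therefore
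$$\sum_r\kappa_r\ge Pn_0-4\pi t_0n_0\ge\frac{Pn_0}2,\qquad\sum_r\kappa_r\mu(I_r)\le2n_0\Lambda.$$
By Markov's inequality, the residues with $\mu(I_r)\le8\Lambda/P$ carry weights $\kappa_r$ of total at least $Pn_0/4$. Each weight is at most $t_0$, so there are at least $Pn_0/(4t_0)\ge65n$ such residues. By symmetry, at least $32n$ of them lie in $\mathcal R$. The claim now follows from (4).

(b) Let $D(\omega)=P^{-1}\sum_{t=0}^{P-1}e^{\iota t\omega}$. If $\kappa(\omega_r)>0$, let $c^r$ have the transfer function
$$\Psi_r(\omega)=D(\omega-\omega_r)\,\frac{\sum_l\Phi_l(\omega)\overline{\Phi_l(\omega_r)}}{\kappa(\omega_r)}.$$
Its degree is at most $P+t_0-2<21t_0$. It equals one at $\omega_r$ and zero at the other grid frequencies, so it extracts $\hat y(r)$ from every $P$-periodic $y$.

By the Cauchy–Schwarz inequality, $\kappa(\omega_r)|\Psi_r(\omega)|^2\le\kappa(\omega)|D(\omega-\omega_r)|^2$. Also $\sum_r|D(\omega-\omega_r)|^2=1$. Thus
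$$\sum_r\kappa(\omega_r)\int|\Psi_r|^2d\mu\le n_0\Lambda,\qquad\sum_r\kappa(\omega_r)=Pn_0.$$
As in (a), at least $Pn_0/(2t_0)\ge5n$ residues satisfy $\int|\Psi_r|^2d\mu\le2\Lambda/P$. By symmetry, at least $2n$ of them lie in $\mathcal R$. □

### D. Proof of Theorem III.2

*One estimate.* Suppose that $\rho(t)\le\sigma^2<1$. Then $t_0=\lfloor t\rfloor\ge n_0$ and $\Lambda(t_0)\le t\sigma^4$. Take $P=20t_0+1\ge t$ and fix $2n$ indices from Lemma III.2(b). Assign distinct indices among these to the $n$ coordinates, uniformly at random. Play (5) for $21t_0$ steps, and use (6) with $\sum_{t'}c_{t'}^{r_j}Y_{i,t'}$ in place of $\hat Y_i(r_j)$.

The noiseless observations are $P$-periodic, so Lemma III.1 with zero noise applies to their contribution. The indices are independent of the noise. By (2), the noise contribution to each coordinate therefore has second moment at most $(4/\sigma^2)\cdot2\Lambda(t_0)/P\le8\sigma^2$. This contribution does not depend on $\boldsymbol u$. Hence
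$$\big(\mathbb E\|\boldsymbol g-M(\boldsymbol u)\|^2\big)^{1/2}\le C\sigma\sqrt n,\tag{13}$$
even when $\boldsymbol u$ depends on earlier observations.

*The schedule.* Let $\bar\rho>0$ be the supremum in the theorem. Put $\nu=\chi^{2/a}$ and, for $p\ge0$,
$$T_p=\frac{(1-\nu)\nu^p}{21}\,T,\qquad \varsigma_p^2=\bar\rho\,(T/T_p)^a.$$
Then $\rho(T_p)\le\varsigma_p^2$ and $\varsigma_p=\varsigma_0\chi^{-p}$. Let $p_0$ be the least $p$ with $\varsigma_p\ge1$.

Starting from $\boldsymbol u^\circ$, make one projected step for each $p=p_0-1,\dots,0$, using the estimate above with $(t,\sigma)=(T_p,\varsigma_p)$. This takes at most $21\sum_pT_p=T$ plays. By (1), (13) and Minkowski's inequality, the root mean squared error is at most
$$\chi_0^{p_0}R\sqrt n+Ch\sqrt n\sum_{p<p_0}\chi_0^p\varsigma_p\le C\varsigma_0\sqrt n.$$
Here we used $\chi_0<\chi$ and $\chi^{p_0}\le\varsigma_0$. Since $\varsigma_0^2=(21/(1-\nu))^a\bar\rho$, the bound follows. The last assertion follows by combining it with Theorem III.1. □

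### E. Proof of Theorem III.3

The number of plays and their feasibility follow from the construction. If $P<520n$, then $T/(Cq^6)<n_0$ for large $C$, and (7) follows from the diameter bound. Assume that $P\ge520n$. Then $n\le P\le2^q$ and $P\ge T/(Cq^4)$. Put
$$t_0=\lfloor P/520\rfloor,\qquad v=8\Lambda(t_0)/P+4^{-q}D_1.$$

*Step 1: An event that depends only on the noise.* Fix an iteration, with radius $\sigma$. Let $X_i(r)$ be the maximum, over its $B$ blocks, of
$$\sup_{\boldsymbol x\in\mathcal Q}\Big|\sum_tw_te^{-\iota\omega_rt}e_{i,t}(\boldsymbol x)\Big|.$$
Let $\Theta_i$ be the $16n$-th smallest of the numbers $X_i(r)$, and let $\bar\Gamma_i$ be the maximum of $\Gamma_i$ over the same blocks.

Take $32n$ indices from Lemma III.2(a). By (2), each has $\mathbb EX_i(r)^2\le Bv$. At least $16n$ of them have $X_i(r)\ge\Theta_i$. Together with Assumption 4, this gives
$$\mathbb E\Theta_i^2\le2Bv,\qquad\mathbb E\bar\Gamma_i^2\le2qBs^2/P.$$
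Call the iteration *calm* if
$$\frac1N\sum_i\Big(\frac{\Theta_i^2}{\sigma^4}+\frac{\bar\Gamma_i^2}{\sigma^2}\Big)\le1.$$
By Markov's inequality,
$$\Pr(\text{not calm})\le\frac{2Bv}{\sigma^4}+\frac{2qBs^2}{P\sigma^2}.\tag{14}$$

In Steps 2 and 3 we condition on the entire noise and on all earlier iterations, and assume that the iteration is calm. The only randomness left is the fresh randomness of the algorithm.

*Step 2: The total amount of discarding is bounded.* Fix player $i$. Constants have no component at the frequencies in $\mathcal R$, so $H_i(r)\le X_i(r)$ at all times. Hence
$$\theta_i\le\max\{\sigma^2,2\Theta_i\}\le2\sqrt N\sigma^2.$$
The threshold is nondecreasing, so it takes at most $2+q/2\le2q$ values.

Let $\delta_b$ be the fraction of the set $V_i$ of block $b$ whose records exceed that block's threshold once the block ends. It is zero in a probing block. While the threshold stays constant, each block multiplies $|V_i|$ by $1-\delta_b$. The sum of the $\delta_b$ over the blocks with one given threshold is therefore at most $1+\log P\le2q$, where the $1$ accounts for the last such block. Thus, always,
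$$\sum_b\delta_b\le4q^2.\tag{15}$$

*Step 3: Most probes succeed.* Call $r\in V_i$ *loud* in block $b$ if $|\alpha_i(r)|>\theta_i+2\sigma\bar\Gamma_i$. Let $p_b$ be the fraction of loud indices in $V_i$. Under our conditioning, $p_b$ is determined before the coin of block $b$ is tossed.

In a listening block, $\hat Y_i(r)$ has mean $\alpha_i(r)$. By (11), its variance is at most $\sigma^2\bar\Gamma_i^2$. By Chebyshev's inequality, each loud index then exceeds the threshold with probability at least $3/4$. Therefore
$$\mathbb E[\delta_b\mid\text{past}]\ge\tfrac38p_b.\tag{16}$$

Fix a coordinate $j$ of player $i$. Call a probing block *bad* if $|g_j-m_j|>\epsilon_i$, where
$$\epsilon_i=(2+16L)\sigma+4\Theta_i/\sigma+12\bar\Gamma_i.$$
By Lemma III.1, a probing block can be bad only if one of three events occurs:

- $r_j$ is loud, which has probability $p_b$;
- another coordinate uses $r_j$, which has probability at most $1/16$;
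- $Z_j>4(4L\sigma+2\bar\Gamma_i)$, which has probability at most $1/16$.

Define
$$U_b=\mathbf 1\{b\text{ is a bad probing block}\}-\tfrac12\mathbf 1\{b\text{ is a probing block}\}-\tfrac43\delta_b.$$
Then $U_b\in[-4/3,1/2]$, and by (16),
$$\mathbb E[U_b\mid\text{past}]\le\tfrac12\big(p_b+\tfrac18\big)-\tfrac14-\tfrac12p_b=-\tfrac3{16}.$$
By the Azuma–Hoeffding inequality, $\sum_bU_b<-B/16=-16q^2$ except with probability $e^{-B/128}=e^{-2q^2}$. In that case (15) shows that fewer than half of the probing blocks are bad. The median then satisfies $|g^k_j-m_j|\le\epsilon_i$.

Calmness implies $(N^{-1}\sum_i\epsilon_i^2)^{1/2}\le(15+16L)\sigma$. Also $ne^{-2q^2}\le2^{-q}$. A union bound and the bound on $\boldsymbol m$ now show that a calm iteration satisfies
$$\|\boldsymbol g^k-M(\boldsymbol u^k)\|\le C_1\sigma_k\sqrt n\tag{17}$$
with probability at least $1-2^{-q}$.

*Step 4: The outer iteration.* Initially $\|\boldsymbol u^0-\boldsymbol u^*\|\le C_2\sqrt n$. Suppose that $\|\boldsymbol u^k-\boldsymbol u^*\|\le C_2\sigma_k\sqrt n$ and that (17) holds. By (1) and the choice of $C_2$,
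$$\|\tilde{\boldsymbol u}-\boldsymbol u^*\|\le C_2\sigma_{k+1}\sqrt n.$$
The step is then not shortened, so $\boldsymbol u^{k+1}=\tilde{\boldsymbol u}$ and the induction continues.

If (17) first fails at iteration $k$, all steps from then on have total length at most $2C_2\sigma_k\sqrt n/(1-\chi)$. The final distance to $\boldsymbol u^*$ is then at most $C\sigma_k\sqrt n$. Using (14),
$$\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2\le Cn\Big[\sigma_K^2+\sum_{k<K}\sigma_k^2\Big(\min\Big\{1,\frac{2Bv}{\sigma_k^4}\Big\}+\frac{2qBs^2}{P\sigma_k^2}+2^{-q}\Big)\Big].$$
Split the sum of the first terms where $\sigma_k^4$ crosses $Bv$. Both parts are geometric series. Since $\sigma_K\le2^{-q}$, the right side is at most
$$Cn\big[\sqrt{Bv}+KqBs^2/P+2^{-q}\big].$$
The middle term is at most $Cs^2q^8/T$. For the first, take $C$ large enough that $t'=T/(Cq^6)\le t_0/B$. Then $\Lambda(t_0)\le\Lambda(t')$ and $B/P\le1/t'$, so
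$$\sqrt{Bv}\le\sqrt{8\Lambda(t')/t'}+16q\,2^{-q}\sqrt{D_1}.$$
This proves (7) when $\rho(t')<1$. When $\rho(t')=1$, (7) follows from the diameter bound. □

### F. Proof of Corollary III.2

The eigenvalue estimates below are of a classical kind [23]. We prove them in the form needed here.

(a) Clearly $\Lambda(t)\ge S_*$. Fix $\epsilon>0$. The Fejér means of a finite measure converge almost everywhere to its density [22, Ch. III]. Choose $n_0$ distinct frequencies at which they converge to a value below $S_*+\epsilon$.

Consider the normalized complex exponentials of length $t$ whose transfer functions peak at these frequencies. They are asymptotically orthonormal, and their Rayleigh quotients for $\Sigma_t$ are the Fejér means. Each transfer function is $O(t^{-1/2})$ away from its own peak, so the cross terms tend to zero by the Cauchy–Schwarz inequality. The Courant–Fischer theorem gives $\limsup\Lambda(t)\le S_*+\epsilon$.

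Thus $\sqrt t\,\rho(t)$ is bounded and tends to $\sqrt{S_*}$. The upper bound follows from Theorem III.2 with $a=1$. The lower bound is trivial if $S_*=0$. Otherwise $\mu$ has infinite support, and Theorem III.1 applies.

(b) We show that $\Lambda(t)\asymp(n/t)^\beta$ for integers $t\ge n_0$, with constants that may depend on $S$.

For the lower bound, use (12) with $t_0=t$. For small $c$, the frequencies within $cn_0/t$ of $\Omega$ carry at most half of the integral of $\kappa$. Hence $n_0\Lambda(t)\ge\int\kappa\,d\mu\ge c\,n_0(n_0/t)^\beta$.

For the upper bound, fix $\omega^\circ\in\Omega$ and an integer $p>\beta/2$. Take a smooth function that is positive on $(0,1)$ and zero elsewhere. Place $n_0$ disjoint sampled copies of it in $\{0,\dots,t-1\}$, each on $\lfloor t/n_0\rfloor$ consecutive times. Every unit vector in their span has $p$-th difference of norm at most $C(n_0/t)^p$. Modulate such a vector to the frequency $\omega^\circ$, and call its transfer function $\Psi$. By Jensen's inequality,
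$$\int|\Psi|^2S\,\frac{d\omega}{2\pi}\le C\Big(\int|\Psi|^2\,|1-e^{\iota(\omega-\omega^\circ)}|^{2p}\,\frac{d\omega}{2\pi}\Big)^{\beta/(2p)}\le C(n_0/t)^\beta.$$
The Courant–Fischer theorem gives the upper bound on $\Lambda(t)$.

Theorem III.1 now yields the lower bound on $\mathcal E(T)$. For the upper bound, apply Theorem III.2 with $a=1+\beta/2$. The range $n_0\le t\le T$ contributes at most $C(n/T)^{\beta/2}T^{-1/2}$ to the supremum. The range $t<n_0$ contributes at most $(n/T)^{1+\beta/2}$, which obeys the same bound when $T\ge n^2$. □
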